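\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\mX{\mathcal{X}}
\def\mY{\mathcal{Y}}
\def\mP{\mathcal{P}}
\def\mC{\mathcal{C}}
\def\mT{\mathcal{T}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\KL{\mathrm{KL}}
\def\Rt{\widetilde{R}}

\begin{document}

\title{A short proof for the source coding game\\ with a cheating switcher}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Palaiyanur, Chang and Sahai found the rate-distortion function of a source run
by a `switcher' who sees the outputs of several memoryless sources before
choosing among them. For finite alphabets, a finite distortion measure, and
distortion levels above the least feasible one, it is the maximum of the IID
rate-distortion function over an explicit polytope. This paper gives a short,
self-contained proof. The coder's bound follows from a letter-by-letter
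domination of the output type, and the switcher's bound from a greedy rule. The
proof needs neither large deviations nor continuity of the rate-distortion
function in the source distribution. It does not invoke the type covering lemma,
and it never requires the switcher to simulate an IID source.
\end{abstract}

\section{Introduction}

Shannon \cite{Shannon} showed that describing an IID source with distribution
$p$ to within distortion $D$ costs $R_p(D)$ bits per letter, where $R_p(D)$ is a
minimum of mutual informations. If the source is an unknown member of a finite
family $G$, the cost is $\max_{p\in G}R_p(D)$, by work of Sakrison
\cite{Sakrison}. In Berger's game \cite{Berger}, an adversary moves among the
members of $G$ without seeing their current outputs, and the maximum extends to
the convex hull of $G$.

Palaiyanur, Chang and Sahai \cite{PCS} let the adversary see all outputs in
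advance. For independent sources $p_1,\ldots,p_m$ on a finite alphabet $\mX$,
and $D$ above the least feasible distortion, their theorem reads
\[
R(D)=\max_{p\in\mC}R_p(D),
\]
where $\mC$ consists of the distributions $p$ such that
\begin{equation}\label{eq:Cind}
p(V)\ge\prod_{l=1}^m p_l(V)\quad\text{for all }V\subseteq\mX .
\end{equation}

For the coder, their proof enlarges $\mC$, shows by large deviations that the
output type rarely leaves the enlargement, and applies Berger's type covering
lemma. Continuity of $R_p(D)$ in $p$ then removes the enlargement. For the
switcher, a separating hyperplane argument shows that every $p\in\mC$ can be
simulated exactly, which is a finite case of Artstein's theorem on selections of
random sets \cite{Artstein}. The longer version \cite{PCSlong} has the same
plan, and we know of no other proof.

Both halves can be replaced by something simpler.
\begin{itemize}
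\item With high probability, every string available to the switcher has type at
most $(1+\epsilon)p$, letter by letter, for some $p\in\mC$. Distortion and
divergence are nonnegative, so the optimal test channel for $p$ serves that
string with only a factor $1+\epsilon$ lost in each. Ordinary random coding then
applies directly.
\item The switcher need not imitate $p$. It only has to do as much damage as $p$
does. The inequalities (\ref{eq:Cind}) say precisely that the most damaging
available letter stochastically dominates a letter drawn from $p$, however
damage is measured. A greedy choice therefore suffices.
\end{itemize}

The tools are classical, and the contribution is their use in this game.
Multiplicative control of a type is the idea behind the robust typicality of
Orlitsky and Roche \cite{OR}. Bounding the probability of a distortion ball and
then drawing codewords at random is the usual route to covering results
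\cite{Berger,CK,Kontoyiannis}. The one-letter inequality (\ref{eq:one}) below is
the easy half of the description of upper expectations of a random set, which
goes back to Dempster \cite{Dempster}. Related comparisons for products appear
in the theory of imprecise probabilities \cite{CMW}. The greedy rule is the
method of conditional expectations of Erd\H{o}s and Selfridge \cite{ES}.

Sections \ref{sec:def} and \ref{sec:game} fix the notation and the rules.
Section \ref{sec:main} states the theorem, Section \ref{sec:example} shows both
ideas on a binary example, and Section \ref{sec:proofs} contains the complete
proof.

\section{Definitions}\label{sec:def}

The source alphabet $\mX$ and the reproduction alphabet $\mY$ are finite, and
$d:\mX\times\mY\to[0,\infty)$ is arbitrary, with maximum $d^*$. Logarithms are
to base $2$. For $\x\in\mX^n$, $\y\in\mY^n$ and a codebook $B\subseteq\mY^n$,
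put
\[
d_n(\x,\y)=\frac1n\sum_{k=1}^n d(x_k,y_k),\quad
d_n(\x;B)=\min_{\y\in B}d_n(\x,\y).
\]
Write $\x^k=(x_1,\ldots,x_k)$, and let $\mP$ be the set of distributions on
$\mX$. The \emph{type} of $\x$ is its empirical distribution. Strings of length
$n$ have at most $(n+1)^{|\mX|}$ types.

For $p\in\mP$ and a channel $w$ from $\mX$ to $\mY$, with output distribution
$q=\sum_i p(i)w(\cdot|i)$, let
\begin{align*}
d(p,w)&=\sum_{i,j}p(i)w(j|i)d(i,j),\\
I(p,w)&=\sum_{i:\,p(i)>0}p(i)\,\KL\big(w(\cdot|i)\,\|\,q\big),\\
R_p(D)&=\min\{I(p,w):d(p,w)\le D\},
\end{align*}
where $\KL$ is relative entropy and $\min\emptyset=\infty$. Thus $R_p(D)$ is
finite exactly when
\[
D\ge D_{\min}(p)=\sum_i p(i)\min_j d(i,j).
\]
On that range it is nonincreasing and at most $\log|\mX|$. It is also convex in
$D$, because $I$ is convex in $w$.

We use two textbook inequalities \cite{CT}, and recall their proofs. First, for
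distributions $\nu,\mu$ on a finite set and any event $A$,
\begin{equation}\label{eq:logsum}
\KL(\nu\|\mu)\ge\nu(A)\log\frac1{\mu(A)}-1 .
\end{equation}
This is the log-sum inequality on $A$ and on its complement, together with the
fact that a binary entropy is at most $1$.

Second, if $\z$ is IID with distribution $p$, then
\begin{equation}\label{eq:shannon}
E[d_n(\z;B)]\le D\ \Longrightarrow\ \log|B|\ge nR_p(D).
\end{equation}
Indeed, if $\y$ is a codeword nearest to $\z$, independence of the $z_k$ and
convexity of $R_p$ give
\begin{align*}
\log|B|&\ge I(\z;\y)\ge\sum_k I(z_k;y_k)\\
&\ge\sum_k R_p\big(E[d(z_k,y_k)]\big)\ge nR_p(D).
\end{align*}

\section{The Source Coding Game}\label{sec:game}

At time $k$, source $l$ produces a letter $x_{l,k}$ with distribution $p_l$. The
tuples $(x_{1,k},\ldots,x_{m,k})$ are IID over time. As in \cite{PCSlong}, the
entries of one tuple may be dependent. The \emph{menu} at time $k$ is
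\[
S_k=\{x_{1,k},\ldots,x_{m,k}\}.
\]
The menus are IID copies of a nonempty random set $S$. Let $\beta(V)=P(S=V)$ and
\begin{equation}\label{eq:C}
\mC=\{p\in\mP:\ p(V)\ge P(S\subseteq V)\ \ \forall\,V\subseteq\mX\}.
\end{equation}
For independent sources, this is (\ref{eq:Cind}). The set $\mC$ is compact. It
contains the distribution of any random letter that always lies in $S$, since
such a letter lies in $V$ whenever $S\subseteq V$. In particular $p_1\in\mC$.

The switcher outputs a string $\x$ with $x_k\in S_k$ for every $k$, and may
randomize. With \emph{full lookahead} it sees all $mn$ source letters before
choosing. With \emph{one-step lookahead} it chooses $x_k$ after seeing the
letters up to and including time $k$.

In either version, $M(n,D)$ is the least size of a codebook $B$ such that
$E[d_n(\x;B)]\le D$ against every strategy, and is $\infty$ if there is no such
codebook. Since $B$ must withstand every strategy, the switcher may tailor its
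strategy to $B$. The quantity of interest is
\[
R(D)=\lim_{n\to\infty}\frac1n\log M(n,D).
\]

\section{Main Result}\label{sec:main}

Put
\[
\Rt(D)=\sup_{p\in\mC}R_p(D),\qquad D_0=\max_{p\in\mC}D_{\min}(p).
\]

\begin{theorem}[Palaiyanur, Chang and Sahai]\label{thm:main}
In the game of Section \ref{sec:game}, with full or one-step lookahead, the
limit $R(D)$ exists for every $D>D_0$, and
\begin{equation}\label{eq:main}
R(D)=\max_{p\in\mC}R_p(D).
\end{equation}
For $D<D_0$ both sides are infinite. At $D=D_0$ the formula holds with
$\lim_{D\downarrow D_0}R(D)$ on the left.
\end{theorem}\vspace{.1in}

The statement in \cite{PCS} leaves the range of $D$ implicit. The range $D>D_0$
is that of \cite[Theorem 3.1]{PCSlong}, and the right limit at the endpoint is
the convention of \cite[footnote 3]{PCSlong}. Without that convention,
(\ref{eq:main}) can be false at $D_0$, as the next section shows.

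\section{An Example}\label{sec:example}

Take two independent Bernoulli$(1/4)$ sources and Hamming distortion. The menus
$\{0\}$, $\{1\}$ and $\{0,1\}$ have probabilities $9/16$, $1/16$ and $6/16$. So
$\mC$ is given by $1/16\le p(1)\le7/16$, and $D_0=0$.

Suppose that in a given block no menu occurs more than $1+\epsilon$ times as
often as expected. Whatever its strategy, the switcher has taken $1$ from some
fraction $f$ of the menus $\{0,1\}$. The type $t$ of its output then satisfies
\[
t(1)\le(1+\epsilon)\frac{1+6f}{16},\qquad
t(0)\le(1+\epsilon)\frac{15-6f}{16}.
\]
The two fractions form a member of $\mC$. This is the domination that the coder
uses.

Now suppose that letter $i$ is worth $g(i)$ to the switcher, say with
$g(1)\ge g(0)$. Taking the better available letter earns
$\frac9{16}g(0)+\frac7{16}g(1)$ on average, and no $p\in\mC$ earns more. The
switcher will use this comparison once at each time.

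With $h$ the binary entropy, the theorem gives $R(D)=h(7/16)-h(D)$ for
$0<D\le7/16$. At $D=0$, every string is forced with positive probability and
must be a codeword. Hence $\frac1n\log M(n,0)=1>h(7/16)$, which is why the
endpoint is read as a right limit.

\section{Proofs}\label{sec:proofs}

\subsection{Achievability for the coder}

Give the switcher full lookahead, and fix $\epsilon>0$. Call a type $t$
\emph{dominated} if some $p\in\mC$ satisfies $t(i)\le(1+\epsilon)p(i)$ for all
$i\in\mX$.

Let $N(V)$ count the times $k\le n$ with $S_k=V$. Let $\mT_n$ be the event that
$N(V)\le(1+\epsilon)n\beta(V)$ for all $V$. Menus with $\beta(V)=0$ almost
surely never occur, so the weak law of large numbers gives $P(\mT_n)\to1$.

\begin{lemma}[Domination]\label{lem:dom}
On $\mT_n$, every $\x\in S_1\times\cdots\times S_n$ has a dominated type.
\end{lemma}

\begin{IEEEproof}
Fix the menus and the string $\x$, of type $t$. Draw a fresh menu $S$ from
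$\beta$, choose uniformly a time $k$ with $S_k=S$, and output $x_k$. If there is
no such time, output any letter of $S$. The output lies in $S$, so its
distribution $p$ is in $\mC$. Moreover,
\[
p(i)\ge\sum_{k:\,x_k=i}\frac{\beta(S_k)}{N(S_k)}\ge\frac{t(i)}{1+\epsilon}.
\]
\end{IEEEproof}

\begin{lemma}[Random coding]\label{lem:cover}
Let $D'\ge D_0$ and $r=\Rt(D')$. For all large $n$ there is a codebook $B$ with
$\log|B|\le n(1+\epsilon)^2r+O(\log n)$ such that
$d_n(\x;B)\le(1+\epsilon)D'+\epsilon$ for every $\x$ of dominated type.
\end{lemma}

\begin{IEEEproof}
For each dominated type $t$, fix a $p\in\mC$ with $t\le(1+\epsilon)p$ and a
channel $w$ attaining $R_p(D')$. Let $q$ be the output distribution of $w$ under
$p$.

Take $\x$ of type $t$ and put $\nu(\y)=\prod_k w(y_k|x_k)$. Distortions and
divergences are nonnegative, so domination gives
\begin{align*}
E_\nu[d_n(\x,\y)]&=d(t,w)\le(1+\epsilon)D',\\
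\KL(\nu\|q^n)&=n\sum_{i:\,t(i)>0}t(i)\,\KL\big(w(\cdot|i)\|q\big)
\le n(1+\epsilon)r.
\end{align*}
Let $A=\{\y:d_n(\x,\y)\le(1+\epsilon)D'+\epsilon\}$. The $y_k$ are independent
under $\nu$, so by Chebyshev's inequality
\[
\nu(A)\ge1-\frac{(d^*)^2}{n\epsilon^2}\ge\frac1{1+\epsilon}
\]
once $n\ge(1+\epsilon)(d^*)^2/\epsilon^3$. Then (\ref{eq:logsum}) yields
\[
q^n(A)\ge\theta:=2^{-n(1+\epsilon)^2r-(1+\epsilon)}.
\]

For each dominated type, draw $L=\lceil n|\mX|/\theta\rceil$ independent words
from its $q^n$. Let $B$ consist of all these words, so that
$|B|\le(n+1)^{|\mX|}L$. For a given $\x$ of dominated type, $B$ misses $A$ with
probability at most
\[
(1-\theta)^L\le e^{-n|\mX|}<|\mX|^{-n}.
\]
By the union bound, some outcome $B$ serves every such $\x$.
\end{IEEEproof}\vspace{.1in}

Now let $D>D'\ge D_0$. By the two lemmas, against every strategy,
\[
E[d_n(\x;B)]\le(1+\epsilon)D'+\epsilon+d^*\big(1-P(\mT_n)\big).
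\]
This is at most $D$ if $\epsilon$ is small and $n$ is large. Letting
$n\to\infty$ and then $\epsilon\to0$ shows that
$\limsup_n\frac1n\log M(n,D)\le\Rt(D')$. On $[D_0,\infty)$ the function $\Rt$ is
a bounded supremum of convex functions, so it is continuous at the interior
point $D$. Letting $D'\uparrow D$ gives
\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}\frac1n\log M(n,D)\le\Rt(D),\qquad D>D_0 .
\end{equation}

\subsection{Achievability for the switcher}

\begin{lemma}[Greedy switching]\label{lem:greedy}
Let $\z$ be IID with distribution $p\in\mC$, and let $F:\mX^n\to[0,\infty)$.
Some deterministic strategy with one-step lookahead achieves
$E[F(\x)]\ge E[F(\z)]$.
\end{lemma}

\begin{IEEEproof}
For any $g:\mX\to[0,\infty)$, apply (\ref{eq:C}) to $V=\{i:g(i)\le u\}$ and take
complements. This gives $P(\max_{i\in S}g(i)>u)\ge P(g(z_1)>u)$. Integrating
over $u\ge0$,
\begin{equation}\label{eq:one}
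E\Big[\max_{i\in S}g(i)\Big]\ge\sum_i p(i)g(i).
\end{equation}
Define
\[
F_k(a_1,\ldots,a_k)=E[F(a_1,\ldots,a_k,z_{k+1},\ldots,z_n)].
\]
At time $k$, let the switcher take as $x_k$ a letter $i\in S_k$ that maximizes
$F_k(\x^{k-1},i)$, breaking ties in a fixed order. The menu $S_k$ is independent
of $\x^{k-1}$, so (\ref{eq:one}) gives
\begin{align*}
E[F_k(\x^k)\mid\x^{k-1}]&\ge\sum_i p(i)F_k(\x^{k-1},i)\\
&=F_{k-1}(\x^{k-1}).
\end{align*}
Hence $E[F(\x)]=E[F_n(\x^n)]\ge F_0=E[F(\z)]$.
\end{IEEEproof}\vspace{.1in}

Apply the lemma with $F=d_n(\,\cdot\,;B)$. A codebook that achieves distortion
$D$ against every one-step strategy also achieves it for every IID source
$p\in\mC$. By (\ref{eq:shannon}),
\begin{equation}\label{eq:lower}
\frac1n\log M(n,D)\ge\Rt(D)\qquad\text{for all $n$ and $D$}.
\end{equation}

Every one-step strategy is available under full lookahead, so (\ref{eq:upper})
and (\ref{eq:lower}) hold in both versions of the game. They give $R(D)=\Rt(D)$
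for $D>D_0$. For $D<D_0$, some $p\in\mC$ has $R_p(D)=\infty$, and
(\ref{eq:lower}) gives $M(n,D)=\infty$.

\subsection{The maximum and the endpoint}

The coding argument is finished. To put it in the form of Theorem
\ref{thm:main}, we check two routine properties of $\Rt$.

\emph{The supremum is attained for $D\ge D_0$.} Since $\mC$ is compact, it
suffices that $p\mapsto R_p(D)$ be upper semicontinuous on $\mC$. Let $w$ attain
$R_p(D)$, and let $w_0$ send each letter to a reproduction of least distortion.
If $D>D_{\min}(p)$, then for any $\lambda\in(0,1)$ the channel
$(1-\lambda)w+\lambda w_0$ has distortion below $D$ under $p$, hence under all
nearby $p'$. If $D=D_{\min}(p)$, then $w$ uses only reproductions of least
distortion on the support of $p$. Taking its other rows from $w_0$ gives
$d(p',w)=D_{\min}(p')\le D$ for all $p'\in\mC$. In both cases continuity of $I$,
with $\lambda\to0$ in the first, gives
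$\limsup_{p'\to p}R_{p'}(D)\le R_p(D)$ within $\mC$.

\emph{$\Rt$ is right-continuous at $D_0$.} Fix $p\in\mC$. As $D\downarrow D_0$,
any limit point of channels attaining $R_p(D)$ is feasible at $D_0$. Hence
$\sup_{D>D_0}R_p(D)=R_p(D_0)$. Taking the supremum over $p$ gives
$\lim_{D\downarrow D_0}\Rt(D)=\Rt(D_0)$. This completes the proof of Theorem
\ref{thm:main}.

\section{Conclusion}

The inequalities that define $\mC$ enter the proof twice. Any letter chosen from
the menu satisfies them, which gives the coder a dominating distribution. On the
level sets of a payoff they express stochastic dominance, which justifies the
switcher's greedy rule. Neither use requires the $m$ sources to be independent
of one another.

The argument of \cite{PCS} also shows that each $p\in\mC$ can be simulated by a
memoryless rule that ignores the codebook. That fact is not reproved here,
because the rate-distortion function can be found without it.

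\end{document}
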